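# Sharp Last-Iterate Rates of Sharpness-Aware Minimization on Convex Functions: The Anytime Exponent $10-4\sqrt6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast Sharpness-Aware Minimization (SAM) with a constant perturbation radius reduces a smooth convex function. For every nonincreasing stepsize sequence, an explicit formula gives the worst-case error of the last iterate, up to constants and a logarithmic factor in one term. For stepsizes $k^{-\gamma}$ with $1/3<\gamma<1$, the error has exact order $k^{-(1-\gamma)(3\gamma-1)/(1+\gamma)}$. The best exponent is $10-4\sqrt6\approx0.202$, and no nonincreasing stepsize sequence improves it. If the number of iterations is known in advance, the optimal exponent is $2/5$. We also show that stepsizes $O(k^{-1/3})$ with divergent sum minimize every smooth convex function, whereas slower decay can make the function values converge to a nonoptimal limit.

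## 1 Introduction

Consider the problem
$$\text{minimize } f(x)\quad\text{over }x\in\mathbb R^n,$$
where $f$ is convex and $\nabla f$ is Lipschitz continuous. Starting from $x^1$, the SAM method of Foret et al. (2021) computes
$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|}\Big)\tag{1}$$
with stepsizes $t_k>0$ and perturbation radii $\rho_k>0$. In common implementations the radius is constant and the stepsize decreases.

### 1.1 Missing rates for diminishing stepsizes

The closest results on (1) for convex functions are the following.

(i) Khanh, Luong, Mordukhovich and Tran (2024) take bounded radii and stepsizes with $\sum t_k=\infty$ and $\sum t_k^2<\infty$. They prove $\liminf\|\nabla f(x^k)\|=0$ when the values $f(x^k)$ are bounded below. They prove $f(x^k)\to\min f$ when $f$ has a nonempty bounded level set.

(ii) Si and Yun (2023, Theorem 3.3) use a constant stepsize tuned to the number $K$ of iterations, and bound the average squared gradient norm by $O(K^{-1/2})$. They leave convergence of function values open and suspect that it can fail.

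Neither result gives a rate for $f(x^k)-\min f$. The recent comparison by Oikonomou and Loizou (2026, Table 1) also records no such rate for SAM. Result (i) admits many stepsize sequences without distinguishing between them, so we ask:

> Which diminishing stepsizes are best for SAM on convex functions, and what rate do they achieve?

### 1.2 Our Contributions

**Worst-case rates.** Corollary 3.3 estimates the worst-case error from both sides for every nonincreasing stepsize sequence. Table 1 lists its consequences. The upper bounds are independent of the dimension, and the lower bounds hold in the plane. Corollary 3.4 also covers slowly decreasing radii.

| Stepsizes | Worst-case error after $k$ steps |
|---|---|
| $t_k\propto k^{-\gamma}$, $0\le\gamma\le1/3$ | bounded away from $0$ |
| $t_k\propto k^{-\gamma}$, $1/3<\gamma<1$ | $\Theta\big(k^{-(1-\gamma)(3\gamma-1)/(1+\gamma)}\big)$ |
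| nonincreasing, horizon unknown | optimal exponent $10-4\sqrt6$ |
| nonincreasing, horizon known | optimal exponent $2/5$ |

*Table 1: SAM with a constant radius on smooth convex functions.*

**Convergence on a fixed function.** Theorem 4.1 proves $f(x^k)\to\inf f$ for nonsummable stepsizes $t_k=O(k^{-1/3})$, with no assumption on level sets or minimizers. For regularly decreasing stepsizes in dimension at least three, this condition is also necessary.

### 1.3 Significance of the Results

For gradient descent with steps at most $1/L$, where $L$ is the Lipschitz constant of $\nabla f$, the order of the worst-case error depends only on the elapsed time $T_k=t_1+\dots+t_k$. For SAM it depends on steps taken much earlier.

The intuition is as follows. While bouncing across a valley, SAM can drift a distance of order $\sqrt{T_j}$ in its first $j$ steps. It can do so up a slope of order $t_j$, which raises $f$ by $t_j\sqrt{T_j}$. Coming back down takes time of order $\sqrt{T_j}/t_j$. Our bounds show that this scenario is the worst one. It accounts for the polynomial gap between known and unknown horizons.

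### 1.4 Related Works

**Convergence of SAM.** Dai et al. (2023) and Si and Yun (2023) bound function values under strong convexity. For convex functions, rates $O(1/k)$ are known when the perturbation vanishes with the gradient (Andriushchenko and Flammarion, 2022; Oikonomou and Loizou, 2026). Adly and Le (2026) obtain stationarity in the nonconvex case by clipping the radius. Our Lemma B.1 refines the convex descent estimate in Khanh et al. (2024) by keeping a curvature term that is discarded there.

**Bouncing and drifting.** Bartlett et al. (2023), Wen et al. (2023) and Dai et al. (2023) showed that SAM oscillates across valleys and drifts along them. Our examples use this known behavior to move the iterates uphill.

**Anytime guarantees.** The role of the horizon for subgradient and stochastic gradient methods is studied by Jain et al. (2021), Zamani and Glineur (2025) and Li et al. (2026). The elementary term $1/S_k$ in our lower bound comes from the Huber example of Drori and Teboulle (2014).

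## 2 Preliminaries

Let $\mathcal C^{1,L}$ denote the functions with $L$-Lipschitz gradient. A convex $f\in\mathcal C^{1,L}$ satisfies, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\tag{2}$$
$$\|\nabla f(y)-\nabla f(x)\|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle;\tag{3}$$
see Nesterov (2018, Theorem 2.1.5). A *run* of SAM is a sequence obeying (1) with $\nabla f(x^k)\ne0$ at each step taken. Put
$$T_k=\sum_{i=1}^kt_i,\qquad S_k=1+T_k,\qquad D_k=1+\sum_{i=1}^kt_i\rho_i^2\qquad(k\ge0).$$

**Definition 2.1.** Fix $L,R>0$, the stepsizes and the radii. The *worst-case error* $W_k$ is the supremum of $f(x^{k+1})-\min f$ over all dimensions, all convex $f\in\mathcal C^{1,L}$, and all runs of $k$ steps that start within distance $R$ of a minimizer.

We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants.

## 3 Worst-case rates

Throughout this section, $t_k\le1/(2L)$ and $\rho_k\le\rho$. The constants $c,C>0$ depend only on $L,\rho,R$, and may change from line to line.

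### 3.1 General stepsizes

We begin with an upper bound that needs no monotonicity.

**Theorem 3.1.** *Let $A_0=1$ and $A_j=t_j\rho_j\sqrt{D_j}$ for $j\ge1$. Then*
$$W_k\le C\max_{0\le j\le k}\min\Big\{A_j,\ \frac{D_j+\log^2(2S_k)}{T_k-T_j}\Big\},$$
*where the fraction is $+\infty$ for $j=k$.*

The proof is in Appendix C.1. The following counterpart is proved in Appendix A.2.

**Theorem 3.2.** *If $\{t_k\}$ and $\{\rho_k\}$ are nonincreasing, then*
$$W_k\ge\frac c{S_k}+c\max_{1\le j\le k}\rho_j^2\min\Big\{t_j\sqrt{S_j},\ \frac{S_j}{S_k}\Big\}.$$
*This remains true if Definition 2.1 is restricted to functions on $\mathbb R^2$.*

For a constant radius, the two theorems give our main estimate.

**Corollary 3.3.** *Let $\rho_k\equiv\rho$, let $\{t_k\}$ be nonincreasing, and put*
$$Q_k=\max_{1\le j\le k}\min\Big\{t_j\sqrt{S_j},\ \frac{S_j}{S_k}\Big\}.$$
*Then*
$$c\Big(Q_k+\frac1{S_k}\Big)\le\min\{W_k,1\}\le C\Big(Q_k+\frac{\log^2(2S_k)}{S_k}\Big).$$

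### 3.2 Choice of stepsizes

For power laws, the logarithmic term has lower order.

**Corollary 3.4.** *Let $t_k=t_1k^{-\gamma}$ and $\rho_k=\rho k^{-p}$, where $1/3<\gamma<1$ and $0\le p<(1-\gamma)/2$. Then*
$$W_k\asymp k^{-r(\gamma,p)},\qquad r(\gamma,p)=\frac{(1-\gamma)(3\gamma-1+4p)}{1+\gamma}.$$
*If instead $0\le\gamma\le1/3$ and $p=0$, then $\inf_kW_k>0$.*

Both corollaries are proved in Appendix C.2. We next optimize over all nonincreasing stepsizes.

**Theorem 3.5.** *Let $\rho_k\equiv\rho$.*

**(i)** *The stepsizes $t_k=t_1k^{-\gamma_*}$ with $\gamma_*=\frac{2\sqrt6}3-1$ give $W_k\asymp k^{-(10-4\sqrt6)}$.*

**(ii)** *If a nonincreasing stepsize sequence gives $W_k=O(k^{-r})$, then $r\le10-4\sqrt6$.*

**(iii)** *For each $K\ge2$,*
$$cK^{-2/5}\le\inf_{t_1\ge\dots\ge t_K}W_K\le CK^{-2/5}\log^{6/5}K.$$

The proof is in Appendix C.3.

**Remark 3.6.** Since $\gamma_*\approx0.633$, the stepsizes in (i) satisfy the conditions of Khanh et al. (2024). Exponents $\gamma$ just above $1/2$ give only $r\approx1/6$. The upper bound in (iii) is attained by a constant stepsize, and also by one cycle of a cosine schedule.

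## 4 Convergence on a fixed function

The functions that realize $W_k$ depend on $k$. The threshold $1/3$ in Table 1 also appears for a single function, where the endpoint belongs to the convergent side.

**Theorem 4.1.** *Let $\sum t_k=\infty$.*

**(i)** *If $t_k=O(k^{-1/3})$ and the radii are bounded, then $f(x^k)\to\inf f\in[-\infty,\infty)$ for every convex $f\in\mathcal C^{1,L}$ on $\mathbb R^n$ and every infinite run.*

**(ii)** *Suppose that $t_k\downarrow0$, that $t_k-t_{k+1}$ is eventually nonincreasing, and that $k^{1/3}t_k$ is unbounded. For all $L,\rho>0$ there are a convex, infinitely differentiable $f\in\mathcal C^{1,L}$ on $\mathbb R^3$ with $\min f=0$ and a run with $\rho_k\equiv\rho$ such that $\limsup f(x^k)>0$.*

**(iii)** *If $t_k=t_1k^{-\gamma}$ with $0<\gamma<1/3$, the function and run in (ii) can be chosen so that $f(x^k)$ converges to a positive number.*

Assertion (i) is proved in Appendix C.4, and the other two in Appendix A.3.

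**Remark 4.2.** Nonincreasing square-summable stepsizes are $O(k^{-1/2})$. For them, (i) removes the level-set assumption from the result of Khanh et al. (2024) on function values. For slowly diminishing stepsizes, (iii) gives a nonconvergent example of the kind suspected by Si and Yun (2023).

## 5 Discussion

### 5.1 Conclusion

With a constant radius, SAM minimizes smooth convex functions under a wide range of diminishing stepsizes, but its worst case is much slower than that of gradient descent. Among nonincreasing stepsizes, the optimal last-iterate exponent is $2/5$ for a known horizon and $10-4\sqrt6$ for an unknown one.

### 5.2 Limitations

Our rate lower bounds concern the last iterate of deterministic SAM with nonincreasing stepsizes chosen in advance. They do not cover warm restarts, adaptive stepsizes or averaging. The examples use specially chosen initial points. Theorem 3.5 identifies optimal exponents and leaves subpolynomial factors open.

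## Appendix A. Lower Bounds and Counterexamples

### A.1 A family of convex functions

We use the standard regularized maximum $M(\xi)=\mathbb E\max_{i\le3}(\xi_i+Z_i)$, where the $Z_i$ are independent with a smooth even density supported in $[-1/4,1/4]$. This function is convex and smooth, and its Hessian is bounded. Its partial derivatives are nonnegative and sum to one. Moreover $M(\xi)\ge\max_i\xi_i$, with equality if one entry exceeds the others by at least $1/2$.

Let $d\in\{1,2\}$, and let $m_0\ge0$ and $\psi_0$ be convex $\frac1{100}$-Lipschitz functions on $\mathbb R^d$. Denote by $m,\psi$ their convolutions with a fixed smooth even probability density supported in the unit ball. Put $q(v)=(\sqrt{1+v^2}-1)/10$. Then $q(v)\le|v|/10$, and $|q'(v)|\ge|v|/15$ for $|v|\le1$. On $\mathbb R^d\times\mathbb R$, define
$$F(y,v)=M\big(m(y)+q(v),\ \psi(y)+v-4,\ \psi(y)-v-4\big).\tag{4}$$
The three arguments are convex with uniformly bounded first and second derivatives. Hence $F$ is convex and smooth, and $F\in\mathcal C^{1,L_0}$ for an absolute constant $L_0$. By Jensen's inequality, $F\ge m\ge m_0\ge0$.

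The next lemma shows that $m$ determines the value at an iterate, while $\psi$ determines its motion.

**Lemma A.1.** *Suppose $m(y)\le1$, $0\le\psi(y)\le1$ and $|v|\le1$. Then $F=m+q$ near $(y,v)$. If also $v\ne0$ and $\|\nabla m(y)\|\le|v|/30$, then a SAM step on $F$ with stepsize $s$ and radius $\lambda\ge8$ maps $(y,v)$ to*
$$\big(y-s\nabla\psi(\tilde y),\ v-s\operatorname{sign}v\big)\quad\text{for some }\tilde y\text{ with }\|\tilde y-y\|\le\lambda.$$

*Proof.* At $(y,v)$, the first argument in (4) is nonnegative and the others are at most $-2$. This proves the first claim.

Under the additional assumptions, $\nabla F(y,v)=(\nabla m(y),q'(v))$ is nonzero and $|q'(v)|\ge2\|\nabla m(y)\|$. The perturbed point $(\tilde y,\tilde v)$ therefore satisfies
$$\operatorname{sign}\tilde v=\operatorname{sign}v,\qquad|\tilde v|\ge2\lambda/\sqrt5>7,\qquad\|\tilde y-y\|\le|\tilde v|/2.$$
It follows that
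$$\psi(\tilde y)+|\tilde v|-4-m(\tilde y)-q(\tilde v)\ge\big(1-\tfrac1{100}-\tfrac1{10}\big)|\tilde v|-5>1.$$
So $F=\psi+|v|-4$ near the perturbed point, and its gradient there is $(\nabla\psi(\tilde y),\operatorname{sign}v)$. ∎

**Scaling.** For $\kappa,\ell>0$, put $f(x)=\kappa\ell^2F(x/\ell)$. Then $f\in\mathcal C^{1,\kappa L_0}$. A sequence $\{x^k\}$ is a run on $f$ exactly when $\{x^k/\ell\}$ is a run on $F$ with stepsizes $s_k=\kappa t_k$ and radii $\rho_k/\ell$.

### A.2 Proof of Theorem 3.2

*The first term.* Let $\sigma=R/(2T_k+2/L)$. Take $f(x)=Lx^2/2$ for $|x|\le\sigma/L$ and $f(x)=\sigma|x|-\sigma^2/(2L)$ otherwise. From $x^1=R$, SAM gives $x^{i+1}=R-\sigma T_i\ge R/2+\sigma/L$ for $i\le k$. Thus $W_k\ge\sigma R/2\ge c/S_k$. Adding a dummy variable places this example in $\mathbb R^2$.

*The second term.* Fix $j\le k$ and use the scaling with $\ell=\rho_j/8$. Choose $\kappa$, depending only on $L,\rho,R$, so that $\kappa L_0\le L$, $s_1\le1$ and $\rho s_1/8\le R$. The first $j$ scaled radii are at least $8$.

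Put $E=\kappa T_j$ and $X=\kappa T_k$. If $E<10^4$, then $S_j\le C$, and the term with index $j$ is dominated by a multiple of $1/S_k$. So assume $E\ge10^4$. Use (4) with $d=1$ and
$$\psi_0(y)=1-\frac y{\sqrt E},\qquad m_0(y)=\sigma\max\{y-1,0\},\qquad\sigma=\min\Big\{\frac{s_j}{60},\frac{\sqrt E}{2X}\Big\}.$$
Both functions are $\frac1{100}$-Lipschitz. We have $\psi=\psi_0$, $m(0)=0$ and $0\le m'\le\sigma$. Hence $m\le1/2$ and $0\le\psi\le1$ on $[0,\sqrt E]$. In particular, $F(0,0)=0=\min F$.

Define $b_{j+1}=s_j/2$ and $b_i=s_i-b_{i+1}$ for $i=j,\dots,1$. Then $b_j=s_j/2$, and $b_i-b_{i+2}=s_i-s_{i+1}\ge0$ for $i<j$. Consequently
$$30\sigma\le s_j/2\le b_i\le s_i\le1\qquad(i\le j).$$
Start from $(0,-b_1)$, which after scaling lies within distance $R$ of the origin. By Lemma A.1 and induction, the iterates are
$$(y^i,v^i)=\Big(\frac{s_1+\dots+s_{i-1}}{\sqrt E},\ (-1)^ib_i\Big)\qquad(i\le j+1).$$
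In particular, $y^{j+1}=\sqrt E$.

At every point, $\partial_yF$ is a convex combination of $m'$ and $\psi'$, so $\partial_yF\le\sigma$. Each later step $i$ therefore lowers $y$ by at most $\sigma s_i$. Inductively, for $j<i\le k+1$, we get $y^i\ge\sqrt E-\sigma X\ge\sqrt E/2$ and
$$F(y^i,v^i)\ge m_0(y^i)\ge\frac{\sigma\sqrt E}4=\min\Big\{\frac{s_j\sqrt E}{240},\frac E{8X}\Big\}.$$
These points are not minimizers, so their gradients are nonzero and the run is defined. Finally, multiply by $\kappa\ell^2$ and use $T_j\ge cS_j$ and $T_k\le S_k$. This gives
$$W_k\ge c\rho_j^2\min\{t_j\sqrt{S_j},\,S_j/S_k\}.$$
Averaging the two lower bounds proves the theorem. ∎

### A.3 Proof of Theorem 4.1(ii) and (iii)

By scaling, it suffices to treat radius $8$ and stepsizes $s_k=\kappa t_k\le1$. Put
$$\tau_k=s_1+\dots+s_{k-1},\qquad b_k=\sum_{i\ge0}(-1)^is_{k+i}.$$
Then $0\le b_k\le s_k$ and $b_k+b_{k+1}=s_k$. For large $k$, the number $b_k-b_{k+1}$ is an alternating sum of nonincreasing nonnegative differences, so $b_k\ge s_k/2$. Since $b_k\ge b_{k+2}$, all $b_k$ are positive. Thus there is $\beta>0$ with $b_k\ge30\beta s_k$ for every $k$.

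**Lemma A.2.** *Let $\Gamma:[0,\infty)\to\mathbb R^2$ be $\frac1{100}$-Lipschitz with concave, increasing, unbounded components. Assume $\Gamma(0)=0$ and $\int_0^\infty\|\Gamma'\|^2\le1/2$. Let $m_0\ge0$ be convex and $\frac1{100}$-Lipschitz, and suppose that*

- *$m_0=0$ on the unit ball and $m_0\le1/2$ along $\Gamma$;*
- *for every $k$, $m_0$ is $\beta s_k$-Lipschitz on the ball $B_k$ of radius $17$ about $\Gamma(\tau_k)$.*

*Then some $F$ of the form (4) has $\min F=0$ and admits a run with $F(x^k)-m_0(\Gamma(\tau_k))\to0$.*

*Proof.* Using right derivatives, define $\omega_i(u)=\Gamma_i'(\Gamma_i^{-1}(u))$ for $u\ge0$ and $\omega_i(u)=\omega_i(0)$ for $u<0$. These functions are positive and nonincreasing. Hence
$$\psi_0(y)=\sum_{i=1}^2\int_{y_i}^\infty\omega_i(u)\,du$$
is nonnegative, convex and $\frac1{100}$-Lipschitz. Also $\psi_0(\Gamma(T))=\int_T^\infty\|\Gamma'\|^2\le1/2$. So $m\le1$ and $0\le\psi\le1$ within distance $16$ of the curve, and $F(0,0)=0$.

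Start at $(0,-b_1)$. We prove by induction that $v^k=(-1)^kb_k$ and that $e_i^k=y_i^k-\Gamma_i(\tau_k)$ satisfies $|e_i^k|\le11$ for $i=1,2$.

If this holds at $k$, then $\|y^k-\Gamma(\tau_k)\|<16$, so $\|\nabla m(y^k)\|\le\beta s_k\le b_k/30$. Lemma A.1 gives the claimed $v^{k+1}$, together with
$$s_k\omega_i(y_i^k+9)\le y_i^{k+1}-y_i^k\le s_k\omega_i(y_i^k-9).$$
Compare this with
$$\Gamma_i(\tau_{k+1})-\Gamma_i(\tau_k)=\int_{\tau_k}^{\tau_{k+1}}\omega_i(\Gamma_i(T))\,dT.$$
Both increments lie in $[0,1]$, so $|e_i^{k+1}-e_i^k|\le1$. Since $\omega_i$ is nonincreasing, $e_i^k>10$ implies $e_i^{k+1}\le e_i^k$, and $e_i^k<-10$ implies $e_i^{k+1}\ge e_i^k$. This completes the induction.

Finally, $F(x^k)=m(y^k)+q(v^k)$, where $q(v^k)\to0$ and $|m(y^k)-m_0(\Gamma(\tau_k))|\le17\beta s_k\to0$. ∎

*Proof of (ii).* The sequence $s_k^2\tau_k\ge(k-1)s_k^3$ is unbounded. We can therefore choose increasing indices $k_j$ so that
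$$E_j=\tau_{k_j},\qquad U_j=4^{-j}\sqrt{E_j},\qquad P_j=16^{-j}\sqrt{E_j}$$
satisfy $E_{j+1}\ge10^8E_j$, $P_j\ge1000$ and $3/P_j\le\beta s_{k_j}$ for all $j\ge1$. Define
$$\Gamma(T)=\sum_{i\ge1}\Big(U_i\min\{T/E_i,1\},\ P_i\min\{T/E_i,\tfrac14\}\Big).$$
The derivative of the $i$th summand has supremum norm at most $2\cdot4^{-i}/\sqrt{E_i}$ and $L^2$ norm at most $2\cdot4^{-i}$. So $\Gamma$ satisfies the assumptions of Lemma A.2. Put
$$l_j(y)=\frac{2y_2}{P_j}-\frac{y_1}{U_j}-\frac18,\qquad m_0=\max\{0,\sup_jl_j\}.$$
Since $\|\nabla l_j\|\le3/P_j$, the function $m_0$ is finite, convex, $\frac1{100}$-Lipschitz and zero on the unit ball.

The summands of $\Gamma$ contribute to $l_j(\Gamma(T))$ as follows.

- The summand $i=j$ contributes $2\min\{T/E_j,1/4\}-\min\{T/E_j,1\}$. This has maximum $1/4$ at $T=E_j/4$ and equals $-1/2$ for $T\ge E_j$.
- The summands $i<j$ contribute at most $2\sum_{i<j}16^{j-i}\sqrt{E_i/E_j}<1/200$ in absolute value.
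- The summands $i>j$ contribute nonpositive amounts, because $P_i/P_j\le U_i/(4U_j)$. For $T\le E_j$, their total is at least $-\sum_{i>j}4^{j-i}\sqrt{E_j/E_i}>-1/200$.

Hence $m_0\le1/2$ along $\Gamma$, and $l_j<0$ on $B_k$ whenever $k\ge k_j$. For $k<k_j$ we have $\|\nabla l_j\|\le\beta s_{k_j}\le\beta s_k$. Thus Lemma A.2 applies.

For every $j$, some $\tau_k$ lies within $1$ of $E_j/4$, and then $m_0(\Gamma(\tau_k))\ge1/10$. So $\limsup F(x^k)\ge1/10$. ∎

*Proof of (iii).* Here $s_k\asymp(1+\tau_k)^{-\mu}$ with $\mu=\gamma/(1-\gamma)<1/2$. Fix $\mu<\nu<\alpha<1/2$. For small $\varepsilon>0$, the curve
$$\Gamma(T)=\varepsilon\big((1+T)^\alpha-1,\ (1+T)^\nu-1\big)$$
satisfies the assumptions of Lemma A.2. Let $m_0=\max\{0,\sup_{z\ge z_0}l_z\}$, where
$$l_z(y)=\alpha z^{-\nu}(1+y_2/\varepsilon)-\nu z^{-\alpha}(1+y_1/\varepsilon)-\tfrac{\alpha-\nu}2.$$
Then $\|\nabla l_z\|=O(z^{-\nu})$ and $l_z(\Gamma(T))=\phi((1+T)/z)$, with
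$$\phi(\xi)=\alpha\xi^\nu-\nu\xi^\alpha-\tfrac{\alpha-\nu}2.$$
The function $\phi$ has maximum $(\alpha-\nu)/2$ at $\xi=1$, is negative at $0$, and tends to $-\infty$.

For large $z_0$, it follows that $l_z$ can be positive somewhere on $B_k$ only if $(1+\tau_k)/z$ lies in a compact subset of $(0,\infty)$ that does not depend on $z_0$. In that case $\tau_k$ is large and $\|\nabla l_z\|=O(\tau_k^{-\nu})=o(s_k)$. So for large enough $z_0$, the function $m_0$ vanishes on $B_1$ and meets all the assumptions of Lemma A.2. Since $m_0(\Gamma(T))=(\alpha-\nu)/2$ for $T\ge z_0$, we get $F(x^k)\to(\alpha-\nu)/2$. ∎

## Appendix B. An Auxiliary Result

For a run on a convex $f\in\mathcal C^{1,L}$, write
$$g^k=\nabla f(x^k),\quad n^k=\frac{g^k}{\|g^k\|},\quad h^k=\nabla f(x^k+\rho_kn^k),\quad a_k=\langle h^k-g^k,n^k\rangle.$$
The number $a_k$ controls both the extra descent of SAM and its drift.

**Lemma B.1.** *We have $0\le a_k\le L\rho_k$. If $Lt_k\le1/2$, then for every $y\in\mathbb R^n$,*
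$$f(x^{k+1})\le f(x^k)-\tfrac34t_k\|g^k\|^2-\tfrac12t_ka_k\big(\|g^k\|-L^2\rho_kt_k\big),\tag{5}$$
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2t_k\big(f(x^{k+1})-f(y)\big)+4\rho_kt_ka_k.\tag{6}$$
*In particular, the step raises $f$ by at most $L^3\rho_k^2t_k^2/2$.*

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $z=x+\rho n$. By (3),
$$a^2\le\|h-g\|^2\le L\rho a,$$
which gives $0\le a\le L\rho$. Moreover,
$$\langle g,h\rangle=\|g\|^2+a\|g\|,\qquad\|h\|^2\le\|g\|^2+2a\|g\|+L\rho a.$$
Substitution into (2) yields
$$f(x^+)\le f(x)-t\big(1-\tfrac{Lt}2\big)\|g\|^2-t(1-Lt)a\|g\|+\tfrac12L^2\rho t^2a,$$
and (5) follows.

By convexity, $f(z)\ge f(x)+\rho\|g\|$, and so
$$\langle h,x-y\rangle=\langle h,z-y\rangle-\rho(\|g\|+a)\ge f(x)-f(y)-\rho a.$$
Young's inequality and (5) give
$$t^2\|h\|^2\le\tfrac32t^2\|g\|^2+3t^2L\rho a\le2t\big(f(x)-f(x^+)\big)+\big(\tfrac14+\tfrac32\big)\rho ta.$$
Inserting these two estimates into $\|x^+-y\|^2=\|x-y\|^2-2t\langle h,x-y\rangle+t^2\|h\|^2$ proves (6). ∎

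## Appendix C. Proofs of the Convergence Results

### C.1 Proof of Theorem 3.1

Let $x^*$ be a minimizer with $\|x^1-x^*\|\le R$. Put $\delta_i=f(x^i)-f(x^*)$ and $d_i=\|x^i-x^*\|$. Convexity gives $\delta_i\le\|g^i\|d_i$. By (6),
$$d_{i+1}^2\le d_i^2+4\rho_it_ia_i,\qquad\text{and hence}\qquad d_{i+1}^2\le CD_i.\tag{7}$$
The term with $j=0$ in the theorem is at least $1/S_k$, so we may assume $\delta_{k+1}>1/S_k$.

Let $j\le k$ be the last index with $\|g^j\|<2L^2\rho_jt_j$, and set $j=0$ if there is none. If $j\ge1$, Lemma B.1 and (7) give
$$\delta_{j+1}\le2L^2\rho_jt_jd_j+\tfrac12L^3\rho_j^2t_j^2\le CA_j.$$
If $j=0$, then $\delta_1\le LR^2/2\le CA_0$. For $j<i\le k$, inequality (5) gives
$$\delta_i-\delta_{i+1}\ge\tfrac34t_i\|g^i\|^2+\tfrac14t_ia_i\|g^i\|.\tag{8}$$
Thus $\delta_{k+1}\le\delta_{j+1}\le CA_j$, which is the first required bound.

For the second, let $j<i\le k$. The last term of (8) gives $t_ia_i\le4d_i(\delta_i-\delta_{i+1})/\delta_i$. Inserting this into (7) and taking square roots, we get
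$$d_{i+1}\le d_i+8\rho\,\frac{\delta_i-\delta_{i+1}}{\delta_i}\le d_i+8\rho\log\frac{\delta_i}{\delta_{i+1}}.$$
The logarithms telescope, and $\delta_{j+1}/\delta_{k+1}\le CA_jS_k\le CS_k^{3/2}$. Therefore
$$d_i^2\le C\big(D_j+\log^2(2S_k)\big)\qquad(j<i\le k).$$
The first term on the right of (8) gives
$$\frac1{\delta_{i+1}}-\frac1{\delta_i}\ge\frac{\delta_i-\delta_{i+1}}{\delta_i^2}\ge\frac{3t_i}{4d_i^2}.$$
Summing over $j<i\le k$ yields $\delta_{k+1}\le C(D_j+\log^2(2S_k))/(T_k-T_j)$. ∎

### C.2 Proofs of Corollaries 3.3 and 3.4

*Corollary 3.3.* The lower bound follows from Theorem 3.2, since $Q_k+1/S_k\le2$.

For the upper bound, we may assume $S_k>2$. Use $D_j\le CS_j$ in Theorem 3.1 and consider the term with index $j$.

- If $S_j\ge S_k/2$, then $j\ge1$. The minimum of this term and $1$ is at most $C\min\{t_j\sqrt{S_j},1\}\le2CQ_k$.
- If $S_j<S_k/2$, then $T_k-T_j>S_k/2$. The term is at most $C(Q_k+\log^2(2S_k)/S_k)$, also when $j=0$. ∎

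*Corollary 3.4.* In this proof, constants may also depend on $t_1,\gamma,p$. Put $e=(3\gamma-1+4p)/2>0$. For $j\ge1$,
$$S_j\asymp j^{1-\gamma},\qquad D_j\asymp\rho_j^2S_j\asymp j^{1-\gamma-2p},\qquad A_j\asymp\rho_j^2t_j\sqrt{S_j}\asymp j^{-e}.$$
Let $J=\lceil k^{2(1-\gamma)/(1+\gamma)}\rceil$. Since $\gamma>1/3$, we have $J=o(k)$. Also $S_k\asymp J^{(1+\gamma)/2}$, so
$$D_J/S_k\asymp J^{-e}\asymp k^{-r(\gamma,p)}.$$
Taking $j=J$ in Theorem 3.2 gives the lower bound.

For the upper bound, use the first entry of the minimum in Theorem 3.1 when $j\ge J$, and the second when $j<J$. Both are $O(J^{-e})$, because $T_k-T_J\asymp S_k$ for large $k$ and $\log^2(2S_k)=O(D_J)$.

If $\gamma\le1/3$ and $p=0$, then $Q_k\ge\min\{t_k\sqrt{S_k},1\}$ is bounded away from zero. ∎

### C.3 Proof of Theorem 3.5

(i) By the arithmetic–geometric mean inequality,
$$r(\gamma,0)=10-3(1+\gamma)-\frac8{1+\gamma}\le10-4\sqrt6,\tag{9}$$
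with equality when $(1+\gamma)^2=8/3$, that is, at $\gamma=\gamma_*$. Now apply Corollary 3.4.

(ii) Suppose $W_k=O(k^{-r})$ with $r>0$. Since $W_k\ge c/S_k$, we have $S_k\to\infty$ and
$$\theta:=\limsup_{k\to\infty}\frac{\log S_k}{\log k}\in[r,1].$$
Fix $\mu>\max\{(1-\theta)/\theta,\,1/2\}$. We claim that $t_j\ge S_j^{-\mu}$ for infinitely many $j$. Otherwise, for all large $j$,
$$S_j^{1+\mu}-S_{j-1}^{1+\mu}\le(1+\mu)S_j^\mu t_j\le1+\mu.$$
This would give $\theta\le1/(1+\mu)$, contrary to the choice of $\mu$.

For each such $j$, let $k\ge j$ be the last index with $S_k\le S_j^{\mu+1/2}$. The stepsizes are bounded, so $S_k\asymp S_j^{\mu+1/2}$. Along these indices,
$$Q_k\ge S_j^{1/2-\mu}\asymp S_k^{-(2\mu-1)/(2\mu+1)}.$$
Corollary 3.3 and the definition of $\theta$ now give
$$r\le\theta\,\frac{2\mu-1}{2\mu+1}.$$
Let $\mu$ decrease to $\max\{(1-\theta)/\theta,1/2\}$. Since $r>0$, this maximum exceeds $1/2$ and so equals $(1-\theta)/\theta$. We obtain $r\le r(1-\theta,0)$, and (9) finishes the proof.

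(iii) Let $j$ be the first index with $T_j\ge T_K/2$. Monotonicity gives $Kt_j\ge T_K-T_{j-1}\ge T_K/2$. Therefore
$$Q_K\ge\min\{T_K^{3/2}/(3K),\,1/2\}.$$
If $T_K\ge K^{2/5}$, this is at least $K^{-2/5}/3$. Otherwise $1/S_K\ge K^{-2/5}/2$. Corollary 3.3 gives the lower bound in both cases.

For the upper bound, let $t=\min\{1/(2L),\,K^{-3/5}\log^{4/5}K\}$. Take either $t_i=t$ or $t_i=t\cos^2(\pi(i-1)/(2K))$. In both cases $T_K\asymp tK$ and $Q_K\le t\sqrt{S_K}$. The two terms in the upper bound of Corollary 3.3 are then $O(K^{-2/5}\log^{6/5}K)$. For large $K$ this bound is below $1$, so it applies to $W_K$ itself. The finitely many remaining $K$ are covered by Theorem 3.1 after enlarging $C$. ∎

### C.4 Proof of Theorem 4.1(i)

Let $\rho=\sup\rho_k$. After discarding finitely many steps, we may assume $Lt_k\le1/2$. Since $S_k=O(k^{2/3})$, the sequence $t_k\sqrt{S_k}$ is bounded.

Fix a real number $\lambda>\inf f$. Let $Z=\{f\le\lambda\}$ and $d_k=\operatorname{dist}(x^k,Z)$. If $x^{k+1}\notin Z$, apply (6) with $y$ the projection of $x^k$ onto $Z$. Otherwise $d_{k+1}=0$. In both cases,
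$$d_{k+1}^2\le d_k^2+4L\rho^2t_k.$$
Thus $d_k^2=O(S_k)$, and $H_\lambda:=\limsup_kL^2\rho t_kd_k$ has a finite upper bound independent of $\lambda$. We claim that
$$\limsup f(x^k)\le\lambda+H_\lambda.\tag{10}$$

Take $H>H_\lambda$. For large $k$, the inequality $f(x^k)\ge\lambda+H$ implies $\|g^k\|\ge H/d_k\ge L^2\rho t_k$ by convexity. By (5), such a step lowers $f$ by at least $3t_kH^2/(4d_k^2)$. Since $\sum t_k=\infty$ implies $\sum t_k/S_k=\infty$, we must have $f(x^k)<\lambda+H$ infinitely often. Moreover, for large $k$,
$$f(x^{k+1})\le\max\{f(x^k),\ \lambda+H+L^3\rho^2t_k^2/2\}.$$
As $t_k\to0$, this proves (10). If $\inf f=-\infty$, letting $\lambda\to-\infty$ completes the proof.

Suppose now that $\inf f$ is finite. By (10), the values $f(x^k)$ are bounded. Fix $y\in Z$. Summing (6) gives $\|x^k-y\|^2=O(S_k)$, so every subsequence has a further subsequence along which $(x^k-y)/\sqrt{S_k}$ converges to some $\xi$. For each $s>0$, convexity and continuity give, along this subsequence,
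$$f(y+s\xi)=\lim f\Big(y+\frac s{\sqrt{S_k}}(x^k-y)\Big)\le\lim\Big(f(y)+\frac s{\sqrt{S_k}}\big(f(x^k)-f(y)\big)\Big)=f(y).$$
So $Z$ contains the ray $y+[0,\infty)\xi$. Along the subsequence it follows that
$$d_k\le\|x^k-y-\sqrt{S_k}\,\xi\|=o(\sqrt{S_k}).$$
Hence $d_k=o(\sqrt{S_k})$ along the whole sequence, and $H_\lambda=0$. Letting $\lambda\downarrow\inf f$ in (10) gives $f(x^k)\to\inf f$. ∎
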